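# Convergence of Iterative RELIEF: A Proof by Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central theoretical result on the I-RELIEF feature weighting algorithm is Sun's theorem: for a sufficiently large kernel width, the weights converge to a limit that does not depend on the starting point. We give a two-paragraph proof from the definition of the algorithm. The weights $\mathbf w$ and the width $\sigma$ enter the update only through $\mathbf w/\sigma$, so a Lipschitz bound for one function near the origin handles all large widths at once. Like the original argument, ours requires the update to be defined at infinite width. A four-point dataset shows that the theorem is false without this tacit condition. As a separate supplement, we give an explicit sufficient width.

**Keywords:** Feature weighting, RELIEF, iterative algorithm, convergence, contraction.

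## I. INTRODUCTION

RELIEF [1] scores a feature by comparing each pattern with its nearest neighbors from the same class and from the other class. These neighbors depend on the weights being learned. I-RELIEF, due to Sun and Li [2] and developed by Sun [3], therefore alternates between estimating the neighbors with a kernel of width $\sigma$ and recomputing the weights. Its main guarantee [3, Theorem 2] is convergence to a unique solution for all large $\sigma$. A guarantee of the same kind accompanies the later local-learning algorithm of [4].

The only proof for I-RELIEF that we know is the one in [3]. It computes the limits of the neighbor probabilities, factors the update through a space of probability vectors, and notes that the update tends to a constant map as $\sigma\to\infty$. It then infers that the contraction number tends to zero and invokes Banach's theorem. That inference needs a further argument. For $\sigma\ge1$, the maps $x\mapsto-\sigma^{-1}\sin(\pi\sigma x/2)$ on $[-1,1]$ tend uniformly to a constant, yet each one swaps the points $\pm1/\sigma$.

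The idea of proving contraction at large width is Sun's. It is also familiar from other softmax iterations, where one bounds the Jacobian of the softmax and carries the bound through the update; see Gao and Pavel [5] for the bound and Nair [6] for a sharp form and an application. For I-RELIEF, neither a limit of operators nor a Jacobian computation is needed.

Section II contains the complete proof. Section III, on which that proof does not depend, gives an explicit width and the counterexample. Section IV concludes.

### A. Main Contributions

- We replace the limiting argument of [3] by the substitution $\mathbf u=\mathbf w/\sigma$. The resulting proof uses only that smooth maps are locally Lipschitz and that nested nonempty compact sets have a common point. It also gives a rate of convergence.
- We state the condition that [3] uses tacitly and show that it cannot be dropped. We also give a computable sufficient width, which [3] does not provide.

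## II. ITERATIVE RELIEF ALGORITHM

### A. Algorithm

Let $\{(\mathbf x_n,y_n)\}_{n=1}^N$ be labeled patterns in $\mathbb R^I$. The algorithm requires the sets of misses and hits,
$$\mathcal M_n=\{i:y_i\ne y_n\},\qquad \mathcal H_n=\{i\ne n:y_i=y_n\},$$
to be nonempty. Put $\mathcal A_n=\mathcal M_n\cup\mathcal H_n$ and $\mathbf d_{ni}=|\mathbf x_n-\mathbf x_i|$. Absolute values and positive parts $(\cdot)^+$ are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal B$ be the closed unit ball and $\mathcal W=\{\mathbf w\ge0:\|\mathbf w\|=1\}$.

For $\mathbf u\in\mathbb R^I$ and a nonempty set $S\subseteq\mathcal A_n$, define
$$Z_n(S)=\sum_{i\in S}e^{-\mathbf u^{\mathrm T}\mathbf d_{ni}},\qquad 
\boldsymbol\mu_n(S)=\frac1{Z_n(S)}\sum_{i\in S}e^{-\mathbf u^{\mathrm T}\mathbf d_{ni}}\,\mathbf d_{ni},$$
and set
$$F(\mathbf u)=\frac1N\sum_{n=1}^N\frac{Z_n(\mathcal H_n)}{Z_n(\mathcal A_n)}\Big(\boldsymbol\mu_n(\mathcal M_n)-\boldsymbol\mu_n(\mathcal H_n)\Big),\qquad 
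G(\mathbf u)=\frac{F(\mathbf u)^+}{\|F(\mathbf u)^+\|}. \tag{1}$$
Neither function involves $\sigma$.

I-RELIEF assigns the kernel value $\exp(-\mathbf w^{\mathrm T}\mathbf d_{ni}/\sigma)$ to the pair $(n,i)$. At $\mathbf u=\mathbf w/\sigma$, the ratio and the two means in $F$ are therefore the quantities $\gamma_n$, $\bar{\mathbf m}_n$ and $\bar{\mathbf h}_n$ of [3, Eq. (12)]. The algorithm is exactly
$$\mathbf w^{(t+1)}=T(\mathbf w^{(t)}),\qquad T(\mathbf w)=G(\mathbf w/\sigma). \tag{2}$$

The analysis in [3] starts from the step at $\sigma=\infty$, whose output is $G(\mathbf 0)$. It thus presupposes that this step does not divide by zero:
$$F(\mathbf 0)^+\ne\mathbf 0. \tag{3}$$
In words, some feature has a positive average margin under the flat kernel. We include (3) in the statement, since without it the theorem is false (Theorem 3).

### B. Convergence Analysis

**Theorem 1.** *Assume (3). There is a $\bar\sigma>0$ such that, for each $\sigma>\bar\sigma$, the update $T$ is defined on $\mathcal B$ and has a unique fixed point $\mathbf w^*$ there. This point lies in $\mathcal W$, and for every $\mathbf w^{(0)}\in\mathcal B$,*
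$$\|\mathbf w^{(t)}-\mathbf w^*\|\le2(\bar\sigma/\sigma)^t. \tag{4}$$
*In particular, $\|\mathbf w^{(t)}-\mathbf w^{(t-1)}\|\to0$.*

*Proof.* The map $F$ is smooth, being built from exponentials with positive denominators. The positive part is 1-Lipschitz, and $\mathbf a\mapsto\mathbf a/\|\mathbf a\|$ is smooth near $F(\mathbf 0)^+\neq\mathbf 0$. Their composition $G$ is therefore defined and Lipschitz, with some constant $L$, on some ball $\|\mathbf u\|\le r$ with $r>0$. Put $\bar\sigma=\max(L,1/r)$. If $\sigma>\bar\sigma$, that ball contains $\mathcal B/\sigma$. Hence $T$ maps $\mathcal B$ into $\mathcal W\subset\mathcal B$, and for $\mathbf w,\mathbf w'\in\mathcal B$,
$$\|T(\mathbf w)-T(\mathbf w')\|=\|G(\mathbf w/\sigma)-G(\mathbf w'/\sigma)\|\le(\bar\sigma/\sigma)\,\|\mathbf w-\mathbf w'\|.$$

The sets $\mathcal B\supseteq T(\mathcal B)\supseteq T^2(\mathcal B)\supseteq\cdots$ are nonempty and compact, and $T^t(\mathcal B)$ has diameter at most $2(\bar\sigma/\sigma)^t$. So they have exactly one common point $\mathbf w^*$, which lies in $\mathcal W$. They all contain $T(\mathbf w^*)$ and every fixed point of $T$, so $\mathbf w^*$ is the unique fixed point. Finally, $\mathbf w^{(t)}$ and $\mathbf w^*$ both lie in $T^t(\mathcal B)$, which gives (4). ∎

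The second paragraph is the standard proof of the contraction principle on a compact set, included for completeness. Theorem 1 contains both assertions of [3, Theorem 2]. It also covers the default initial vector $\mathbf 1/I$ of [3], which lies outside $\mathcal W$ when $I>1$. The number of classes plays no role.

*Remark.* In [3], the formula for $G(\mathbf u)$ is derived by maximizing $\mathbf w^{\mathrm T}F(\mathbf u)$ over $\mathcal W$. If this maximization is taken as the definition, the step at infinite width can have a unique output even when $F(\mathbf 0)\le\mathbf 0$. The theorem is immediate in that case.

Indeed, for $\boldsymbol\nu\le\mathbf 0$ and $\mathbf w\in\mathcal W$, we have $\mathbf w^{\mathrm T}\boldsymbol\nu\le(\max_i\nu_i)\sum_iw_i\le\max_i\nu_i$. Uniqueness therefore forces $F(\mathbf 0)$ to have a single largest coordinate $j$. Near the origin, $F_j$ stays strictly largest and the other coordinates stay negative. The unique maximizer is then the basis vector $\mathbf e_j$, whatever the sign of $F_j$, so $T$ is constant for large $\sigma$. Under either definition, the theorem thus holds whenever the step at infinite width has a well-defined output.

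## III. CHOICE OF KERNEL WIDTH

Two questions remain: how large $\sigma$ should be, and whether a large $\sigma$ suffices without (3). Both can be answered from the Jacobian of $F$. Let $C_n(S)$ be the covariance matrix of $\mathbf d_{ni}$ when $i\in S$ is drawn with probability $e^{-\mathbf u^{\mathrm T}\mathbf d_{ni}}/Z_n(S)$.

**Lemma 1.** *For every $\mathbf u$,*
$$F(\mathbf u)=\frac1N\sum_n\big(\boldsymbol\mu_n(\mathcal M_n)-\boldsymbol\mu_n(\mathcal A_n)\big),\qquad 
F'(\mathbf u)=\frac1N\sum_n\big(C_n(\mathcal A_n)-C_n(\mathcal M_n)\big).$$

*Proof.* With $\gamma_n=Z_n(\mathcal H_n)/Z_n(\mathcal A_n)$, we have $\boldsymbol\mu_n(\mathcal A_n)=\gamma_n\boldsymbol\mu_n(\mathcal H_n)+(1-\gamma_n)\boldsymbol\mu_n(\mathcal M_n)$. This gives the first formula. By the quotient rule, the Jacobian of $\boldsymbol\mu_n(S)$ is $-C_n(S)$, as usual for an exponential family. This gives the second. ∎

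### A. An Explicit Width

Let $c=\|F(\mathbf 0)^+\|$, and let $R^2$ be the sum of the squared ranges of the features. For features scaled to $[0,1]$, we have $R^2\le I$.

**Theorem 2.** *Assume (3) and $\sigma>R^2/(2c)$. Then the conclusions of Theorem 1 hold with $\bar\sigma/\sigma$ replaced by $q=R^2/(4c\sigma-R^2)<1$.*

*Proof.* All the $\mathbf d_{ni}$ lie in a box of diameter $R$. For a unit vector $\mathbf v$, the variance $\mathbf v^{\mathrm T}C_n(S)\mathbf v$ therefore lies in $[0,K]$, where $K=R^2/4$. By Lemma 1, the symmetric matrix $F'(\mathbf u)$ has norm at most $K$. Hence $\mathbf w\mapsto F(\mathbf w/\sigma)^+$ is $(K/\sigma)$-Lipschitz, and its values on $\mathcal B$ have norm at least $c-K/\sigma>0$. The identity
$$\|\mathbf a-\mathbf b\|^2=(\|\mathbf a\|-\|\mathbf b\|)^2+\|\mathbf a\|\,\|\mathbf b\|\,\left\|\frac{\mathbf a}{\|\mathbf a\|}-\frac{\mathbf b}{\|\mathbf b\|}\right\|^2$$
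now shows that $T$ has Lipschitz constant at most $(K/\sigma)/(c-K/\sigma)=q$ on $\mathcal B$. The second paragraph of the proof of Theorem 1 applies. ∎

### B. A Dataset on Which All Large Widths Fail

If every coordinate of $F(\mathbf 0)$ is negative, then (2) is undefined for all large $\sigma$. The only other case excluded by (3) is $\max_jF_j(\mathbf 0)=0$. There the algorithm can be well defined and still fail to converge.

**Theorem 3.** *Let one class consist of $\mathbf x_1=(2,0)$ and $\mathbf x_2=(0,2)$, and the other of $\mathbf x_3=(-1,0)$ and $\mathbf x_4=(0,-1)$. For all sufficiently large $\sigma$, the update $T$ is defined on all of $\mathcal W$ and swaps $\mathbf e_1$ and $\mathbf e_2$. Starting from $\mathbf e_1$, we thus have $\|\mathbf w^{(t)}-\mathbf w^{(t-1)}\|=\sqrt2$ for every $t\ge1$.*

*Proof.* At $\mathbf u=\mathbf 0$ all the distributions are uniform, and we obtain the following values.

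| $n$ | Hit difference | Miss differences | $\boldsymbol\mu_n(\mathcal M_n)-\boldsymbol\mu_n(\mathcal A_n)$ | $36\,C_n(\mathcal A_n)$ | $36\,C_n(\mathcal M_n)$ |
|---|---|---|---|---|---|
| 1 | $(2,2)$ | $(3,0),(2,1)$ | $(1/6,-1/2)$ | $\begin{pmatrix}8&-12\\-12&24\end{pmatrix}$ | $\begin{pmatrix}9&-9\\-9&9\end{pmatrix}$ |
| 3 | $(1,1)$ | $(3,0),(1,2)$ | $(1/3,0)$ | $\begin{pmatrix}32&-24\\-24&24\end{pmatrix}$ | $\begin{pmatrix}36&-36\\-36&36\end{pmatrix}$ |

The rows for $n=2$ and $n=4$ follow by exchanging the two coordinates. Lemma 1 gives $F(\mathbf 0)=\mathbf 0$ and
$$F(\mathbf u)=\frac1{72}\begin{pmatrix}-1&9\\9&-1\end{pmatrix}\mathbf u+O(\|\mathbf u\|^2).$$
For small nonzero $\mathbf u\ge\mathbf 0$, the coordinates of $F(\mathbf u)$ sum to $(u_1+u_2)/9+O(\|\mathbf u\|^2)>0$. So $T$ is defined on $\mathcal W$ for large $\sigma$. For small $s>0$, the vector $F(s\mathbf e_1)$ has a negative first coordinate and a positive second coordinate. Hence $T(\mathbf e_1)=\mathbf e_2$, and by symmetry $T(\mathbf e_2)=\mathbf e_1$. ∎

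Section II of [3] assumes that the margin vector $\mathbf z$ of ordinary RELIEF has a positive coordinate. This vector is the sum of the nearest-miss differences minus the sum of the nearest-hit differences. That assumption cannot replace (3). Doubling the second feature in the example gives $\mathbf z=(9,6)-(6,12)=(3,-6)$. It also replaces $F(\mathbf u)$ by $DF(D\mathbf u)$, where $D$ is the matrix $\mathrm{diag}(1,2)$. This preserves both the existence of a positive coordinate and the signs along the axes, so the oscillation persists.

## IV. CONCLUSION

The I-RELIEF update is one fixed function, Lipschitz near the origin, evaluated at $\mathbf w/\sigma$. This alone yields Sun's convergence theorem, with a geometric rate, under the condition on which the original argument already rests. Without that condition the theorem fails on four points in the plane.

Two questions are left open:

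1. The width in Theorem 2 comes from a worst-case variance bound. Can the covariances in Lemma 1 account for the convergence observed in [3] at moderate widths?
2. For which datasets with $\max_jF_j(\mathbf 0)=0$ does the iteration still converge?

## REFERENCES

[1] K. Kira and L. A. Rendell, "A practical approach to feature selection," in *Proc. 9th International Conference on Machine Learning*, 1992, pp. 249–256.

[2] Y. Sun and J. Li, "Iterative RELIEF for feature weighting," in *Proc. 23rd International Conference on Machine Learning*, 2006, pp. 913–920.

[3] Y. Sun, "Iterative RELIEF for feature weighting: Algorithms, theories, and applications," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 29, no. 6, pp. 1035–1051, 2007.

[4] Y. Sun, S. Todorovic, and S. Goodison, "Local-learning-based feature selection for high-dimensional data analysis," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 32, no. 9, pp. 1610–1626, 2010.

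[5] B. Gao and L. Pavel, "On the properties of the softmax function with application in game theory and reinforcement learning," arXiv:1704.00805, 2017.

[6] P. Nair, "Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms," *Transactions on Machine Learning Research*, 2026, arXiv:2510.23012.
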